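\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\def\R{\mathbb R}\def\C{\mathbb C}\def\K{\mathbb K}\def\F{\mathbb F}
\def\E{\mathbb E}\def\cE{\mathcal E}\def\fS{\mathfrak S}\def\fA{\mathfrak A}
\DeclareMathOperator{\End}{End}\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Out}{Out}

\title{Invariant kernels: the possible growth rates of a stable rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Symmetry can make the rank of a polynomial kernel independent of the dimension of the data. The cost of learning is then governed by the growth of this rank with the degree. We determine all possible growth rates. Consider any sequence of orthogonal representations of compact groups for which the maximal rank $r(m)$ of an invariant kernel of degree $m$ stabilizes, for every $m$. We prove that, up to constant factors depending on the sequence, $\log r(m)$ is one of
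\[
\log m,\qquad m^{k/(k+1)},\qquad m/(\log^{(t)}m)^{1/k},\qquad m,\qquad m\log m,\qquad m^2 .
\]
Here $k,t$ are positive integers and $\log^{(t)}$ is the iterated logarithm. Every entry occurs: for data of fixed dimension, sets, nested sets, pairs of matrices, graphs, and finite geometries, respectively. As a consequence, we classify the logarithmic sample complexity of learning invariant Gaussian Sobolev functions from chosen inputs. The proof uses the classification of finite simple groups.
\end{abstract}
\maketitle

\section{Introduction}

The inputs of a learning problem can often be written down in many equivalent ways. The elements of a set have no order, the vertices of a graph have no names, and a point cloud has no preferred frame. A model that respects such a symmetry has fewer parameters to fit, and sometimes their number does not depend on the size of the input at all. This paper describes all the ways in which that number can then depend on the degree of the model.

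Let a compact group $G$ act orthogonally on a Euclidean space $V\ne0$. A kernel on $V$ is \emph{invariant} if $K(gx,g'y)=K(x,y)$ for all $g,g'\in G$. Write $\R[V]_m$ for the polynomials of degree at most $m$. D\'iaz, Drusvyatskiy, Kendrick and Thomas \cite{DDKT} bound the rank of an invariant polynomial kernel of degree at most $m$ by
\[
\rho_m(G,V):=\dim\R[V]_m^G .
\]
The bound is attained by $\sum_if_i(x)f_i(y)$, where the $f_i$ form a basis of $\R[V]^G_m$. They show that $\rho_m$ becomes independent of the input size for vectors, sets, graphs and point clouds. They also compute the minimax excess risk of invariant regression, which is $\sigma^2\rho_m/n$ when the training and test designs agree.

We say that the rank of a sequence $(G_d,V_d)_{d\ge1}$ \emph{stabilizes} if, for every $m$, the number $\rho_m(G_d,V_d)$ takes a constant value $r(m)$ for all large $d$. No relation between the different $G_d$ is assumed. Our contribution is the following.
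\begin{center}
\fbox{\parbox{0.86\textwidth}{\itshape Whenever the rank stabilizes, the order of growth of $\log r(m)$ belongs to an explicit countable list. Every entry of the list is realized by a concrete type of data.}}
\end{center}

\subsection{Summary of results}
We write $a\asymp b$ if $a/b$ lies between two positive constants for all large values of the argument. For integers $k,t\ge1$ put
\[
\gamma_{0,k}(m)=m^{k/(k+1)},\qquad \gamma_{t,k}(m)=m/(\log^{(t)}m)^{1/k}.
\]

\paragraph{\bf Six families of examples}
The following table is verified in Section~\ref{sec:main}.
\begin{center}
\begin{tabular}{lll}
data & group & order of $\log r(m)$\\ \hline
a vector in $\R^k$ & trivial & $\log m$\\
a set of $d$ points of $\R^k$ & $\fS_d$ & $\gamma_{0,k}(m)$\\
sets in $\R^k$, nested $t+1$ levels deep & $\fS_d\wr\dots\wr\fS_d$ & $\gamma_{t,k}(m)$\\
two symmetric $d\times d$ matrices & $O(d)$ & $m$\\
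a weighted graph on $d$ vertices & $\fS_d$ & $m\log m$\\
a real function on $\F_2^d$ & $\mathrm{GL}_d(\F_2)$ & $m^2$
\end{tabular}
\end{center}
Our main theorem says that its last column is complete.

\begin{theorem}[Growth of stable ranks]\label{thm:main}
Let $(G_d,V_d)$ be a sequence of orthogonal representations of compact groups whose rank stabilizes. Then $\log r(m)\asymp\gamma(m)$ for exactly one function $\gamma$ in the list
\begin{equation}\label{eq:list}
\log m,\qquad \gamma_{t,k}(m)\quad(t\ge0,\ k\ge1),\qquad m,\qquad m\log m,\qquad m^2 .
\end{equation}
The implied constants depend on the sequence. Every function in the list occurs.
\end{theorem}

In particular, the exponent $\lim\log\log r(m)/\log m$ exists and belongs to
\[
\{0,\tfrac12,\tfrac23,\tfrac34,\dots\}\cup\{1,2\}.
\]
For instance, no stable rank grows like $\exp(m^{0.6})$, $\exp(m\log\log m)$ or $\exp(m^{3/2})$.

\paragraph{\bf Symmetries that are cheaper than graphs}
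The proof also describes the actions in the lower part of the list. Call a sequence \emph{nested} if it is built from vectors and matrices acted on by classical groups, by forming unordered collections a bounded number of times. Definition~\ref{def:nested} makes this precise.

\begin{theorem}[Structure]\label{thm:structure}
If the rank stabilizes and $\log r(m)=o(m\log m)$, then some subsequence of $(G_d,V_d)$ is nested.
\end{theorem}

\paragraph{\bf Dimension-free sample complexity}
Fix $s>0$ and give $V_d$ the standard Gaussian measure. Consider the invariant functions whose Hermite components $f_j$ satisfy $\sum_j(1+j)^s\|f_j\|_2^2\le1$. A learner chooses $n$ inputs, possibly at random, and then sees the values of $f$ with independent $N(0,1)$ noise. Let $n_d(\varepsilon)$ be the least $n$ for which worst-case expected squared $L^2$ error $\varepsilon$ is achievable, and let $n(\varepsilon)=\limsup_dn_d(\varepsilon)$.

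\begin{corollary}[Sample complexity]\label{cor:sample}
If the rank stabilizes, then $\log n(\varepsilon)\asymp\gamma(\varepsilon^{-1/s})$ as $\varepsilon\to0$, where $\gamma$ is the function in Theorem~\ref{thm:main}.
\end{corollary}

\paragraph{\bf The main idea}
Suppose that $G$ permutes many blocks of coordinates. Fixing all blocks but one in an invariant leaves a polynomial on that block, which we call a slice. If the slices of invariants of some fixed degree span a space of unbounded dimension, then the invariants can encode bipartite graphs and $r(m)\ge m^{cm}$. Otherwise each block enters only through boundedly many features, and the invariants behave like symmetric functions of these features. The integer $k$ in \eqref{eq:list} arises as a transcendence degree of such features.

\textbf{Outline.} Section~\ref{sec:prelim} collects comparison lemmas and quoted results. Section~\ref{sec:nested} carries out the argument just described. Section~\ref{sec:lower} proves lower bounds on the rank, and Section~\ref{sec:prim} applies them to primitive actions. Section~\ref{sec:main} proves the three results above. Appendix~\ref{app} contains a counting estimate.

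\subsection{Related literature}

{\it Learning with invariances.} The statistical gain from symmetry is studied in \cite{BVB,MMM,TJ}. Rank stabilization for kernels comes from \cite{DDKT}. Tahmasebi and Weber \cite{TW} compute the growth of the stable rank for sets and graphs, and derive minimax rates for size generalization from it. The stable invariants of Clifford groups are described in \cite{NRS}.

{\it Permutation groups.} If $G$ permutes the coordinates of $V$, then $\rho_m$ counts orbits on multisets. The growth of such counts for infinite permutation groups is the closest earlier work. Macpherson \cite{Mac} found the gap above polynomial growth, and Falque and Thi\'ery \cite{FT} classified the polynomial case. Braunfeld \cite{Br} determined the subexponential growth rates, and the functions $\gamma_{t,k}$ appear in his theorem. Factorial growth forced by the coding of graphs appears in \cite{BL}, building on \cite{BS}; our Lemma~\ref{lem:slices} is a linear counterpart. Cherlin and Hrushovski \cite{CH} proved the bound $e^{O(m^2)}$ for limits of finite permutation groups. Theorem~\ref{thm:main} treats arbitrary compact linear groups, where the rank is no longer an orbit count.

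{\it Linear groups.} Our reduction to primitive groups and tensor factors is the standard one, used for example in \cite{GLLM}. We rely on the character levels of Guralnick, Larsen and Tiep \cite{GLT1,GLT2}. Invariant theory for linear analogues of oligomorphic groups is developed in \cite{DS}.

\section{Comparing ranks}\label{sec:prelim}

\subsection{Conventions}
We fix a nonprincipal ultrafilter on the indices $d$, omit $d$ from the notation, and assert statements only for almost all $d$. Every integer parameter is then either \emph{bounded}, and so constant, or \emph{unbounded}, written $n\to\infty$. Degrees are fixed before $d$. Constants $c,C>0$ may depend on the sequence, but not on $d$ or $m$. We replace $G$ by its image in $O(V)$ when convenient.

We call $(G,V)$ \emph{stable} if $\rho_m$ is bounded for each $m$. We call it \emph{factorial} if $\rho_m\ge m^{cm}$ for all large $m$, and \emph{geometric} if $\rho_m\ge2^{cm^2}$ for all large $m$. The functions in \eqref{eq:list} are totally ordered by growth. The relation $\log\rho_m\asymp\gamma(m)$ is unaffected by multiplying $m$ by a constant or $\rho_m$ by a power of $m$.

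\subsection{Elementary comparisons}

\begin{lemma}[Covariants]\label{lem:cov}
For a $G$-module $Z$, the equivariant polynomial maps $V\to Z$ of degree at most $m$ form a space of dimension at most $\dim Z\cdot\rho_{2m}(G,V)$. Consequently:
\begin{enumerate}
\item $\rho_m(H,V)\le[G:H]\,\rho_{2m}(G,V)$ for a closed subgroup $H$ of finite index;
\item $\rho_m(G,V\oplus Z)\le(m+1)^{\dim Z}\rho_{2m}(G,V)$;
\item if the matrix coefficients of a submodule $M\subset\R[V]_m$ span a space of dimension $b$, then $\dim M\le b\,\rho_{2m}(G,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among these maps choose $\phi_1,\dots,\phi_l$ maximal linearly independent over the field $\R(V)$, so that $l\le\dim Z$. Any other such map $\phi$ takes a generic $x$ into the span of the $\phi_i(x)$. Hence $\phi$ is determined by the invariants $\langle\phi,\phi_i\rangle$. For (1) and (2), use the modules $\R^{G/H}$ and $\R[Z]_m$. For (3), use the space of matrix coefficients and send $f\in M$ to the map $x\mapsto(g\mapsto f(gx))$.
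\end{proof}

So passing to a subgroup of bounded index, or adding a module of bounded dimension, changes neither stability nor the class of growth.

By \emph{blocks} we mean nonzero, mutually orthogonal subspaces $W_b\subset V$, $b\in B$, that are permuted by $G$. We write $x_b$ for the component of $x$ in $W_b$. For $\Delta\subset B$, let $W_\Delta=\bigoplus_{b\in\Delta}W_b$ and let $G_\Delta$ be the subgroup stabilizing each block in $\Delta$.

\begin{lemma}[Blocks]\label{lem:transfer}
We have $\rho_m(G,\R^B)\le\rho_{2m}(G,V)$ and
\[
\rho_m(G_\Delta,W_\Delta)\le|\Delta|!\;\rho_{2m+2|\Delta|}(G,V).
\]
\end{lemma}
\begin{proof}
For the first bound, substitute the quadratics $|x_b|^2$. For the second, use Lemma~\ref{lem:cov}(1) to pass to the setwise stabilizer of $\Delta$. If $f$ is an invariant of that group on $W_\Delta$, sum the translates of $f\prod_{b\in\Delta}|x_b|^2$ over its cosets. All terms but one vanish on $W_\Delta$, so this operation is injective.
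\end{proof}

\begin{lemma}[Transcendence degree]\label{lem:trdeg}
A subalgebra of $\R[V]$ of transcendence degree $k$ meets $\R[V]_j$ in a space of dimension at most $\binom{j+k}{k}$.
\end{lemma}
\begin{proof}
By the Jacobian criterion, a transcendence basis remains algebraically independent on a generic affine $k$-plane. Restriction to that plane is then injective on the subalgebra.
\end{proof}

Consider a graded polynomial algebra with $f(j)$ generators in degrees $1,\dots,j$. Let $\cE_m(f)$ be the number of its monomials of degree at most $m$. This number is monotone in $f$. The following standard estimates are proved in Appendix~\ref{app}.

\begin{lemma}[Counting multisets]\label{lem:euler}
If $f(j)\asymp j^k$, then $\log\cE_m(f)\asymp\gamma_{0,k}(m)$. If $\log f\asymp\gamma_{t,k}$, then $\log\cE_m(f)\asymp\gamma_{t+1,k}(m)$. If $\log f(j)\asymp j$, then $\log\cE_m(f)\asymp m$.
\end{lemma}

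\subsection{Moments of characters}
Let $\|\chi\|_m$ be the $L^m$ norm for the Haar probability measure. A character has \emph{polynomial moments} if $\|\chi\|_m\le m^C$ for each $m\ge2$, and \emph{exponential moments} if $\|\chi\|_m\le C^m$. Since $\rho_m\le\sum_{j\le m}\E\chi_V^j$, these conditions give $\log\rho_m=O(m\log m)$ and $\log\rho_m=O(m^2)$, respectively.

\begin{lemma}\label{lem:moments}
Each of the two properties is preserved by bounded sums, bounded tensor products and submodules, by passing to an overgroup, and by passing to a subgroup of bounded index. If $V$ is the sum of a transitive system of blocks $B$, and the property holds for $(G,\R^B)$ and for $(G_b,W_b)$, then it holds for $(G,V)$.
\end{lemma}
\begin{proof}
The first sentence follows from H\"older's inequality, the identity $\E|\chi_V|^{2m}=\dim\End_G(V^{\otimes m})$, and the bound $\E_H|\chi|^m\le[G:H]\,\E_G|\chi|^m$. For the second, let $\pi$ count fixed blocks and let $\chi_b$ be the character of $W_b$. Then $|\chi_V(g)|^m\le\pi(g)^{m-1}\sum_{gb=b}|\chi_b(g)|^m$, and so
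\[
\E_G|\chi_V|^m\le\E_{G_b}\pi^{m-1}|\chi_b|^m\le\big(\E_G\pi^{2m-1}\big)^{1/2}\big(\E_{G_b}|\chi_b|^{2m}\big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Quoted results}
A \emph{compact classical group} will mean $SO(n)$, $SU(n)$ or $Sp(n)$ with $n\to\infty$. An irreducible module has $b$ \emph{boxes} if it occurs in a tensor product of $b$ natural modules or their duals, and of no fewer. For a product of such groups, boxes are added. An irreducible module of the alternating group $\fA_n$ has \emph{level} $k$ if it comes from a partition with first row $n-k$. We use the classification of finite simple groups and the following facts.

\begin{fact}[Minimal degrees \cite{LS}]\label{f:LS}
A nontrivial complex representation of a finite quasisimple group of Lie type, of rank $n$ over $\F_q$, has dimension at least $q^{cn}$, for an absolute $c>0$.
\end{fact}

\begin{fact}[Low degrees]\label{f:low}
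Let $n\to\infty$ and let $U$ be a complex irreducible module.
\begin{enumerate}
\item For $\fA_n$ or its double cover, $\dim U\le n^C$ implies that $U$ is an $\fA_n$-module of bounded level.
\item For a compact classical group or a cover of one, $\dim U\le n^C$ implies that $U$ has boundedly many boxes.
\item For $SL_n(q)$, $SU_n(q)$, $Sp_n(q)$ or $\Omega^\pm_n(q)$, the bound $\dim U\le q^{Cn}$ implies that $U$ occurs in a bounded power of a character $\theta$. This character depends only on the group, and $|\theta|\le2\tau$, where $\tau$ counts fixed vectors in the natural module.
\end{enumerate}
\end{fact}
Part (1) follows from \cite{Ra} and Schur's exponential lower bound for spin modules. Part (2) follows from Weyl's dimension formula. Part (3) is \cite[Theorem 1.2]{GLT1} together with \cite[Theorems 3.5--3.7]{GLT2}, in the arXiv numbering.

\begin{fact}[Cherlin--Hrushovski]\label{f:CH}
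If a sequence of finite permutation groups has a bounded number $s_m$ of orbits on $m$-tuples for every $m$, then $s_m\le C^{m^2}$. Equivalently, the permutation character has exponential moments.
\end{fact}
This is \cite[Theorem 2]{CH}, applied to the ultraproduct with all orbits named. We need it only for the upper bound in the last entry of \eqref{eq:list}.

\begin{fact}[Primitive permutation groups]\label{f:prim}
Let $G$ be primitive of degree $n\to\infty$, with a minimal normal subgroup $N$. If $N$ is abelian, then $G\le\mathrm{AGL}_a(p)$ with $n=p^a$. If $N=S^k$ with $S$ nonabelian simple, then $n\ge P(S)^{k/2}$, where $P(S)$ is the least index of a proper subgroup of $S$ (O'Nan--Scott; see \cite{DM}). If $|G|>n^{1+\log_2n}$, then $\fA_a^k\le G\le\fS_a\wr\fS_k$, acting on $k$-tuples of $l$-subsets of an $a$-set, with $l\le a/2$ \cite{Mar}.
\end{fact}

\section{Nested sets and matrices}\label{sec:nested}

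\begin{definition}[Nested sequences]\label{def:nested}
The pair $(G,V)$ has \emph{depth $0$} if the identity component of $G\le O(V)$ has a normal subgroup $X$ with two properties. First, $X$ is a product of boundedly many compact classical groups, modulo a finite central subgroup. Second, $V$ is a sum of boundedly many irreducible $X$-modules, each with at most two boxes. The case $X=1$ means that $\dim V$ is bounded.

The pair has \emph{depth at most $t+1$} if the following holds after passing to a subgroup of bounded index and adding a module of bounded dimension. The space $V$ is the sum of a module of depth $0$ and boundedly many modules $W_1\oplus\dots\oplus W_n$, where $n\to\infty$, the group induces $\fA_n$ on the blocks $W_i$, and $W_1$ has depth at most $t$ for its stabilizer. A pair of finite depth is \emph{nested}.
\end{definition}

In depth $0$ the algebra $\End_X(V)$ has bounded dimension. So $X$ is the product of all simple factors of unbounded dimension in the identity component, and it is normal in $G$. It follows that depth $0$ is preserved by bounded direct sums. By induction, depth at most $t$ is preserved by subgroups of bounded index and by bounded direct sums. It is therefore also preserved by induction from a subgroup of bounded index.

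Call a graded submodule $M=\bigoplus_jM_j$ of $\R[V]$ \emph{small} if its dimension and its degrees are bounded. Let $c_m(M)$ be the dimension of the space of functions on $G$ spanned by products of matrix coefficients of $M_{j_1},\dots,M_{j_l}$ with $j_1+\dots+j_l\le m$.

\begin{proposition}[Growth of nested sequences]\label{prop:nested}
Let $(G,V)$ be nested, stable and not factorial. Then:
\begin{enumerate}
\item there is $C$ such that $c_m(M)\le(m+1)^C$ for every small $M$ and every $m$;
\item $\log\rho_m$ has the order of $\log m$, of some $\gamma_{t,k}$, or of $m$.
\end{enumerate}
\end{proposition}

We prove both parts together by induction on the depth. We may pass to a subgroup of bounded index or add a module of bounded dimension. Indeed, by Lemma~\ref{lem:cov} the hypotheses are preserved, and the conclusions for the new pair imply those for the old one.

\subsection{Depth zero}

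\begin{lemma}\label{lem:zero}
If $(G,V)$ has depth $0$, then both conclusions of Proposition~\ref{prop:nested} hold, and $\log\rho_m(G,V)\asymp\log\rho_m(X,V)$. Moreover, the image of $G$ in $O(V)$ has no quotient $\fA_n$ with $n\to\infty$.
\end{lemma}
\begin{proof}
Passing to a subgroup of bounded index, write $G=XZ$, where $Z$ is a compact subgroup of the algebra $\End_X(V)$. Let $e$ be the dimension of this algebra, which is bounded. Finite quotients of $G$ are quotients of $Z$, and by Jordan's theorem they have abelian subgroups of bounded index. This proves the last claim.

The group $X$ acts trivially on any small module. The matrix coefficients of $G$ on $\R[V]^X_j$ are polynomials of degree at most $j$ in the element of $Z$. This gives (1) with $C=e$. Together with Lemma~\ref{lem:cov}(3), it also gives
\[
\rho_m(G,V)\le\rho_m(X,V)\le(m+1)^e\rho_{2m}(G,V).
\]

It remains to count the invariants of $X$. Let $E,E'$ range over the complex natural modules of its factors and their duals, up to isomorphism. After adding boundedly many trivial summands, $V_\C$ is a sum of modules $\C$, $E$, $E\otimes E'$ with $E\ne E'$, $\Sym^2E$ and $\Lambda^2E$. We choose the summands so that complex conjugation permutes them.

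Form a directed multigraph on the modules $E$. A summand $E\otimes E'$ gives arrows $E^*\to E'$ and $E'^*\to E$. A summand $\Sym^2E$ or $\Lambda^2E$ gives one arrow $E^*\to E$. Each arrow $a$ is a matrix depending linearly on $x\in V$, and its adjoint $a^*$ is, up to a scalar, an arrow in the opposite direction.

The fundamental theorems of invariant theory \cite{We} apply in the stable range. They say that, in bounded degree, the invariants form a polynomial algebra on the nonzero connected contraction diagrams. Apart from the trivial summands, these are traces of closed walks and matrix entries of walks between two vector summands, up to rotation and transposition. There are three cases.

If there are no arrows, there are finitely many generators, and $\log\rho_m\asymp\log m$.

If there is an arrow $a$ and all out-degrees are at most one, there are boundedly many generators in each degree. They include $\tr(a^*a)^j$ for every $j$. Lemma~\ref{lem:euler} gives $\log\rho_m\asymp\gamma_{0,1}(m)$.

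Otherwise two arrows $a,b$ leave the same vertex. Each of the $2^j$ words $w$ of length $j$ in $a^*a$ and $b^*b$ is a nonzero matrix, because an open diagram with labeled ends has no symmetry. So $\tr(w^*w)\ne0$. At most $8j$ of these closed walks give the same diagram. There are at most $C^j$ walks of length $j$ in all, so Lemma~\ref{lem:euler} gives $\log\rho_m\asymp m$.
\end{proof}

\subsection{Slices}
Now let the depth be at most $t+1$. Two surjections $G\to\fA_n$ with the same kernel differ by a relabeling, so we may merge the corresponding systems of blocks. Thus we may assume that
\[
V=V_0\oplus\bigoplus_{b\in B}W_b,\qquad B=B_1\sqcup\dots\sqcup B_h,
\]
where $h$ is bounded, $|B_i|\to\infty$, and $G$ induces $\prod_i\fA(B_i)$ on $B$. Here $V_0$ has depth $0$, with classical group $X$, and each $(G_b,W_b)$ has depth at most $t$. By Lemma~\ref{lem:transfer}, the pairs $(G_b,W_b)$ are stable and not factorial, so the induction hypothesis applies to them.

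Fix a small module $M\subset\R[V]_e$. By the last claim of Lemma~\ref{lem:zero},
\begin{equation}\label{eq:kernel}
\text{the kernel of $G$ on $V_0\oplus M$ still induces $\textstyle\prod_i\fA(B_i)$.}
\end{equation}
A \emph{$b$-slice} of a polynomial is the polynomial on $W_b$ obtained by fixing all other variables. For a multidegree $\beta\colon B\to\{0,1,2,\dots\}$, let $f_\beta$ be the corresponding component of $f$. Let $F_b=F_b(M)$ be the span of $1$ and the $b$-slices of all $f_\beta$ with $f\in M$. It is graded, $gF_b=F_{gb}$, and $M\subset\R[V_0]\otimes\bigotimes_bF_b$. Write $F_b^+$ for its part of positive degree.

We first realize these slices as slices of scalar invariants. Define
\[
\Phi_\beta\colon W_{\operatorname{supp}\beta}\to\operatorname{Hom}(M,\R[V_0]_e),\qquad
\Phi_\beta(x)(f)=f_\beta(\,\cdot\,,x).
\]
Then $\Phi_{g\beta}(gx)=g\Phi_\beta(x)$. Give the target an invariant inner product. For $\beta,\beta'$ in one orbit with disjoint supports, call $\langle\Phi_\beta,\Phi_{\beta'}\rangle$ a \emph{pairing}. It has degree at most $2e$ and involves at most $2e$ blocks. The group $G$ permutes the pairings, and an element that stabilizes each block of a pairing fixes that pairing. By \eqref{eq:kernel}, the values of $\Phi_\beta$ and of $\Phi_{\beta'}$ span the same subspace. Hence \emph{the $b$-slices of the pairings that involve $b$ span $F_b^+$.}

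\begin{lemma}[Bounded slices]\label{lem:slices}
The space $F_b$ has bounded dimension.
\end{lemma}
\begin{proof}
For $y\in W_{B\setminus b}$, let $\Lambda(y)$ be the span of the polynomials $a(\,\cdot\,,y)$, where $a$ runs over the pairings that involve $b$. Let $D=\max_y\dim\Lambda(y)$.

Suppose that $D$ is bounded. Then $D$ fixed pairings span $\Lambda(y)$ for generic $y$. So $\Lambda(y)$ generically depends only on the blocks in a bounded set $\Sigma$. Some $g\in G_b$ moves $\Sigma$ to a disjoint set, and by symmetry $\Lambda(y)$ generically depends only on the blocks in $g\Sigma$. Hence $\Lambda(y)$ is generically constant. It then equals $F_b^+$, as required.

Suppose that $D\to\infty$, and fix an integer $s$. By Lemma~\ref{lem:trdeg}, there are pairings $a_1,\dots,a_s$ whose slices $a_i(\,\cdot\,,y)$ are algebraically independent for some $y$, and so for generic $y$. Let $\Sigma$ be the set of blocks other than $b$ that they involve. Choose $g_1,\dots,g_s\in G_\Sigma$ so that the blocks $b_l=g_lb$ are distinct. Put $\Delta=\Sigma\cup\{b_1,\dots,b_s\}$, so that $|\Delta|\le(2e+1)s$.

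The $s^2$ polynomials $g_la_i$ are $G_\Delta$-invariants on $W_\Delta$. Their Jacobian with respect to $x_{b_1},\dots,x_{b_s}$ is block diagonal, of generic rank $s^2$. So they are algebraically independent. Counting their monomials of degree $\nu$ and applying Lemma~\ref{lem:transfer}, we get
\[
\rho_{4e\nu+2|\Delta|}(G,V)\ge(s^2/\nu)^\nu/|\Delta|!\,.
\]
With $s=\lfloor\nu^{0.9}\rfloor$, the right side exceeds $\nu^{\nu/2}$ for large $\nu$. So $(G,V)$ is factorial, contrary to assumption.
\end{proof}

Thus $F_b$ is a small module for $(G_b,W_b)$. We next identify the spaces $F_b$ within each $B_i$.

Boundedly many pairings suffice to span $F_b^+$, and $G_b$ can move their other blocks freely within each $B_i$. Choose a bounded set $\Sigma$ containing sufficiently many blocks from each $B_i$. Then, for every $b\notin\Sigma$, the space $F_b^+$ is spanned by slices of pairings supported in $\Sigma\cup\{b\}$.

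Let $N$ be the kernel of $G_\Sigma$ on $V_0\oplus M\oplus\bigoplus_{b\in\Sigma}F_b$. As in \eqref{eq:kernel}, $N$ induces $\prod_i\fA(B_i\setminus\Sigma)$. Suppose that $g\in N$ stabilizes a block $b\notin\Sigma$. It fixes every pairing supported in $\Sigma\cup\{b\}$. Such a pairing lies in $F_b\otimes\bigotimes_{b'\in\Sigma}F_{b'}$, and $g$ is trivial on all factors but the first. Therefore
\begin{equation}\label{eq:rigid}
N\cap G_b\text{ acts trivially on }F_b\qquad(b\notin\Sigma).
\end{equation}
So $N$ identifies all $F_b$ with $b\in B_i\setminus\Sigma$ with one graded space $F^{(i)}$. The group $G_\Sigma/N$ acts on $F^{(i)}$. Every coset of $N$ has a representative that stabilizes $b$, and the action is that of this representative on $F_b$.

\begin{lemma}[Symmetric functions]\label{lem:sym}
There is a graded $G_\Sigma$-equivariant injection
\[
M\hookrightarrow\R[V_0]^X\otimes\bigotimes_{i=1}^h\Sym\big(F^{(i)+}\big).
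\]
\end{lemma}
\begin{proof}
Lift $X$ to a product of simple factors of the identity component of $G$. This lift stabilizes each block. It acts trivially on $M$ and on each $F_b$, because these spaces have bounded dimension. So $M\subset\R[V_0]^X\otimes\bigotimes_bF_b$.

Now set $x_b=0$ for $b\in\Sigma$. This map is injective on $M$, because by \eqref{eq:kernel} an element fixing $f\in M$ moves any nonzero component $f_\beta$ off $\Sigma$. Its image consists of $N$-invariants. By \eqref{eq:rigid}, $N$ simply permutes the identified tensor factors. In bounded degree, the tensors invariant under even permutations are the symmetric ones, and they form the stated product of symmetric algebras.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nested}}
Pick $b_i\in B_i\setminus\Sigma$ for each $i$. By \eqref{eq:kernel}, the groups $G$ and $G_\Sigma$ have the same image on $M$. So Lemma~\ref{lem:sym} gives
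\[
c_m(M)\le c_m\big(\R[V_0]^X_e\big)\prod_ic_m(F_{b_i}).
\]
Part (1) follows from Lemma~\ref{lem:zero} and the induction hypothesis, with a constant that does not depend on $M$.

For part (2), apply Lemma~\ref{lem:sym} to $M=\R[V]_m^G$. Setting $f_i(j)=\dim(F_{b_i}^+\cap\R[W_{b_i}]_j)$, we get
\begin{equation}\label{eq:upper}
\rho_m(G,V)\le\rho_m(X,V_0)\prod_i\cE_m(f_i).
\end{equation}
For each factor on the right we find a function $\gamma$ from part (2) such that the factor is $e^{O(\gamma(m))}$ and $\log\rho_m(G,V)\ge c\gamma(m)$. The largest of these functions is then the order of $\log\rho_m(G,V)$. For the first factor, which is absent if $V_0=0$, this is Lemma~\ref{lem:zero}.

Fix $i$, put $b=b_i$, and write $\rho'_j=\rho_j(G_b,W_b)$. By the induction hypothesis (1) and Lemma~\ref{lem:cov}(3),
\begin{equation}\label{eq:local}
\text{every small submodule of $\R[W_b]_j$ has dimension at most }(j+1)^C\rho'_{2j}.
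\end{equation}

\emph{Case 1: $\log\rho'_j$ has the order of some $\gamma_{t',k}(j)$, or of $j$.} By \eqref{eq:local} and Lemma~\ref{lem:euler}, $\log\cE_m(f_i)$ is $O(\gamma_{t'+1,k}(m))$ or $O(m)$, respectively. Conversely, take a homogeneous basis of the $G_b$-invariants of positive degree on $W_b$, and sum each basis element over the blocks of $B_i$. The monomials of bounded degree in these sums are linearly independent, because $|B_i|\to\infty$. So $\rho_m(G,V)\ge\cE_m(\rho'-1)$, which is the matching lower bound.

\emph{Case 2: $\rho'_j$ grows polynomially.} For each small $M$, the algebra generated by $F_b(M)$ is small in each degree. By \eqref{eq:local}, its transcendence degree is bounded independently of $M$. Let $k$ be the largest value that occurs. Taking $M=\R|x|^2$ shows that $k\ge1$. Lemma~\ref{lem:trdeg} gives $f_i(j)\le\binom{j+k}{k}$, so $\log\cE_m(f_i)=O(\gamma_{0,k}(m))$.

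For the lower bound, fix one $M$ that attains $k$, together with its $\Sigma$ and $N$, and take $b\in B_i\setminus\Sigma$. These choices do not depend on $m$. The algebra $A$ generated by $F_b$ has at least $cj^k$ independent elements of degree at most $j$. By \eqref{eq:rigid}, each $\phi\in A$ has a well-defined sum $p_\phi$ of $N$-translates over $B_i\setminus\Sigma$. By Lemma~\ref{lem:euler}, the products of the $p_\phi$ of total degree at most $m$ span a $G_\Sigma$-module of dimension at least $e^{c\gamma_{0,k}(m)}$.

The matrix coefficients of this module are polynomials of degree at most $m$ in those of $F^{(i)}$. So Lemma~\ref{lem:cov}(3) yields $e^{c'\gamma_{0,k}(m)}$ independent $G_\Sigma$-invariants $f$ of degree at most $2m$ on $W_{B_i\setminus\Sigma}$. Enumerate $\Sigma=\{\sigma_1,\sigma_2,\dots\}$ and send $f$ to
\[
\sum_{g\in G/G_\Sigma}g\Big(f\prod_l|x_{\sigma_l}|^{2(m+l)}\Big).
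\]
This is a $G$-invariant of degree $O(m)$. Only the identity coset contributes terms of degree $2(m+l)$ in $x_{\sigma_l}$ for every $l$, so the map is injective. Hence $\log\rho_m(G,V)\ge c\gamma_{0,k}(m)$. \qed

\section{Lower bounds on the rank}\label{sec:lower}

\subsection{Two ways to produce invariants}
The first is a version of the usual lower bound for cubature formulas. Write $P_Y$ for the orthogonal projection onto $Y$.

\begin{lemma}[Fixed subspaces]\label{lem:compress}
Let $G$ normalize a compact group $X\le O(V)$ and induce inner automorphisms on it. Let $V_1$ be an $X$-submodule with $\dim\End_X(V_1)=e$, and let $Y=V_1^H$ for a subgroup $H\le X$. Let $b_m$ be the dimension of the span of the products of $m$ functions $h\mapsto\langle hy,y'\rangle$ on $X$, with $y,y'\in Y$. Then
\[
(\dim Y/m)^m\le\dim\Sym^mY\le(m+1)^e\,b_m\,\rho_{2m}(G,V).
\]
\end{lemma}
\begin{proof}
Choose at most $\rho_{2m}$ points $x_i\in Y$ such that an invariant of degree at most $2m$ that vanishes at them vanishes on $Y$. If a form $\phi$ of degree $m$ on $Y$ vanishes at all points $P_Ygx_i$, then the invariant $\E_g\phi(P_Ygx)^2$ vanishes on $Y$, and so $\phi=0$. Hence the tensors $(P_Ygx_i)^{\otimes m}$ span $\Sym^mY$.

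Write $g=hz$ with $h\in X$ and $z$ centralizing $X$. Then $P_Ygx_i=P_Yh\,(P_{V_1}zx_i)$. For fixed $i$, the vector $P_{V_1}zx_i$ lies in $\End_X(V_1)x_i$, a subspace of $Y$ of dimension at most $e$. The operators $(P_Yh|_Y)^{\otimes m}$ span a space of dimension $b_m$. The bound follows.
\end{proof}

\begin{lemma}[Nearly orthogonal subspaces]\label{lem:orth}
Let $Z$ be either $V$ or the space of traceless symmetric operators on $V$ with the Frobenius norm. Let $\Xi$ be a finite $G$-set, and let $Z_\xi\subset Z$, $\xi\in\Xi$, be nonzero subspaces with $gZ_\xi=Z_{g\xi}$. Suppose that $\delta\to0$, that $|\Xi|\le\delta^{-C}$, and that $\dim Z_\xi\le\delta^{-1/2}$. Suppose that unit vectors in different $Z_\xi$ have inner product at most $\delta$. In the operator case, suppose also that each $Z_\xi$ contains a unit vector $A_\xi$ of operator norm at most $\delta$.

Then there is $C'$ such that, for each $j$, the number of $G$-orbits on $j$-subsets of $\Xi$ is at most $\rho_{C'j}(G,V)$.
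\end{lemma}
\begin{proof}
Let $\phi_\xi(x)$ be the squared norm of the projection of $x$, respectively $xx^\top$, onto $Z_\xi$. For each $j$-set $S$ we find a point $x_S$ with
\begin{equation}\label{eq:peak}
\phi_\eta(x_S)<\delta\,\phi_\xi(x_S)\qquad(\xi\in S,\ \eta\notin S).
\end{equation}
If $Z=V$, take a sum of unit vectors, one from each $Z_\xi$ with $\xi\in S$.

In the operator case, let $x$ be Gaussian with covariance $I+(j\delta)^{-1}\sum_{\xi\in S}A_\xi$, which lies between $0$ and $2I$. The projection of $\E xx^\top$ onto $Z_\eta$ has norm at most $1$ for $\eta\notin S$, and at least $(j\delta)^{-1}-1$ for $\eta\in S$. For a unit vector $A\in Z$, the centered variable $\langle Ax,x\rangle-\E\langle Ax,x\rangle$ has exponential tails with absolute constants. By a union bound over orthonormal bases of the $Z_\eta$, there is an $x$ for which all these variables are $O(\log(1/\delta))$. Each projection of $xx^\top$ is then within $\delta^{-1/3}$ of its mean, and \eqref{eq:peak} follows.

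Fix an integer $k>C+1$ and put $f_T=\prod_{\xi\in T}\phi_\xi^k$ for $|T|=j$. By \eqref{eq:peak},
\[
\sum_{T\ne S}f_T(x_S)/f_S(x_S)\le\sum_{l\ge1}(j|\Xi|\delta^k)^l<1 .
\]
So the $f_T$ are linearly independent, and so are their sums over orbits.
\end{proof}

\subsection{Finite groups of Lie type}
The next proof uses vectors of minimal support, as in \cite{Ts}, and the mixing argument for quasirandom groups \cite{Go}.

\begin{proposition}\label{prop:lie}
Let $(G,V)$ be stable. Suppose that $G$ normalizes a finite quasisimple group $X\le O(V)$ of Lie type over $\F_q$, with $|X|\to\infty$. Then $X$ is classical of unbounded rank, $q$ is bounded, and $(G,V)$ is geometric.
\end{proposition}
\begin{proof}
Let $G_1\le G$ be the subgroup inducing inner automorphisms, so that $\rho_m(G_1,V)\le|\Out X|\,\rho_{2m}(G,V)$. Let $V_1$ be a nontrivial irreducible $X$-submodule. If the rank is bounded, then $|X||\Out X|\le(\dim V_1)^C$ by Fact~\ref{f:LS}. Lemma~\ref{lem:compress} with $H=1$ and $m>C$ then contradicts stability. So $X$ is classical, its natural module has dimension $n\to\infty$ over $\F=\F_q$ or $\F_{q^2}$, and $|\Out X|\le q^C$.

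Let $\Gamma\le O(V_1)$ be generated by $X$ and the orthogonal elements of the division algebra $\End_X(V_1)$. For $g\in G_1$, the operator $P_{V_1}g|_{V_1}$ is a nonnegative multiple of an element of $\Gamma$. So for a homogeneous $\Gamma$-invariant $f$, the $G_1$-invariant $\E_gf(P_{V_1}gx)$ restricts to a positive multiple of $f$. Hence
\begin{equation}\label{eq:Gamma}
\rho_m(\Gamma,V_1)\le q^C\rho_{2m}(G,V).
\end{equation}

Replace $X$ by its simply connected cover, which acts on the natural module. In the linear case we add the dual module, and consider only subspaces that are sums of a subspace of each summand. For a subspace $E$ of bounded dimension, let $X_E$ be the last term of the derived series of its pointwise stabilizer. Witt's lemma and the structure of these stabilizers give three properties.
\begin{enumerate}
\item The index of $X_E$, and that of the full pointwise stabilizer, is $|\F|^{n\dim E}$ up to a factor $q^{\pm C}$.
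\item There are at most $q^C$ double cosets of $X_E$.
\item The group $X_E$ is the normal closure of a quasisimple classical subgroup of dimension $n-O(1)$. By Fact~\ref{f:LS}, its nontrivial representations have dimension at least $q^{cn}$.
\end{enumerate}

We choose a nontrivial irreducible $X$-module $W$ with $W^{X_E}\ne0$ for some $E$ of bounded dimension. If $V_1$ has this property, put $W=V_1$. Otherwise let $p$ be the characteristic, and take a subgroup $(\mathbb Z/p)^2\le X$ supported on a nondegenerate subspace $E$ of bounded dimension. One of its nontrivial elements has a nonzero fixed space in $V_1$. The projection onto this space is not scalar, lies in the span of $X$, and commutes with $X_E$. So we can take $W$ among the traceless symmetric operators in the span of $X$ on $V_1$. In both cases $\Gamma$ preserves $W$ and permutes the spaces $W^{X_E}$.

Now take $E$ of least dimension with $Z_E:=W^{X_E}\ne0$, and let $\Xi$ be its orbit. Then $E\ne0$ and $|\Xi|\le q^{Cn}$. Since $W$ is irreducible, (2) gives $\dim Z_E\le q^C$.

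Let $E'\in\Xi$ differ from $E$, and let $A\in Z_E$ and $A'\in Z_{E'}$ be unit vectors. By minimality, $H=X_{E\cap E'}$ has no fixed vector in $W$. By (3) and the Schur orthogonality relations,
\[
\E_{h\in H}\langle A,hA'\rangle^2\le q^{-cn}.
\]
Applying (1) to $E$, $E'$, $E\cap E'$ and $E+E'$, we see that $X_EX_{E'}$ has density at least $q^{-C}$ in $H$. On this set $\langle A,hA'\rangle=\langle A,A'\rangle$. Therefore $\langle A,A'\rangle^2\le q^{C-cn}$. In the operator case, every eigenspace of $A$ is an $X_E$-module without fixed vectors, so $A$ has operator norm at most $q^{-cn/2}$. Thus Lemma~\ref{lem:orth} applies to $(\Gamma,V_1)$ with $\delta=q^{-cn/3}$.

Finally we count orbits on $j$-subsets, for large fixed $j$. Take a nondegenerate subspace of dimension $a=2\lfloor j/16\rfloor$ that contains $E$; in the linear case, take two $a$-spaces in duality. It contains at least $q^{a/2}$ members of $\Xi$. Two $j$-sets of these members that are conjugate under $X$ are conjugate under a linear automorphism of the subspace, and at most $q^{2a^2}$ such maps are needed. So there are at least $(q^{a/2}/j)^jq^{-2a^2}\ge q^{cj^2}$ orbits. By \eqref{eq:Gamma}, $\rho_{Cj}(G,V)\ge q^{cj^2}$ for all large $j$. Hence $q$ is bounded and $(G,V)$ is geometric.
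\end{proof}

\section{Primitive actions}\label{sec:prim}

\subsection{Invariant subalgebras}
A \emph{subalgebra} of $\End(V)$ will be unital and closed under transposition, and hence semisimple. The group acts on $\End(V)$ by conjugation.

\begin{lemma}\label{lem:growth}
Let $V$ be irreducible and put $r=\rho_4(G,V)$.
\begin{enumerate}
\item A module $W$ of symmetric operators with $(\dim W)^2<\dim V$ has length at most $r$.
\item Let $F\ni1$ be an invariant subspace of $\End(V)$ that is closed under transposition. Then $F$ generates an algebra of dimension at most $(\dim F)^{4^{r+1}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $P_i$ be the projections onto orthogonal irreducible summands of $W$. We show that the invariants $|P_i(xx^\top)|^2$ are independent. Otherwise some nonzero $R=\sum c_iP_i$ satisfies $\langle R(xx^\top),xx^\top\rangle=0$ for all $x$. Polarizing gives
\[
2\,w^\top R(uu^\top)w=-\langle R(uw^\top+wu^\top),\,uw^\top+wu^\top\rangle .
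\]
The right side depends on $w$ only through a linear map into $W$. So $R(uu^\top)$ has rank at most $\dim W$. At most $\dim W$ such matrices span the range of $R$. Their column spaces span a nonzero invariant subspace of dimension at most $(\dim W)^2$, a contradiction.

(2) We use the identity behind Cohn's theorem on reversible elements \cite{Co}. Let $E\ni1$ be a subspace closed under transposition, and suppose that all symmetric elements of $E^4$ lie in $E$. Take $e_1,\dots,e_4\in E$ with $e_i^\top=\epsilon_ie_i$, and put $\epsilon=\prod\epsilon_i$. We have $e_ie_j+\epsilon_i\epsilon_je_je_i\in E$. Six adjacent swaps therefore give $e_1e_2e_3e_4\equiv\epsilon\,e_4e_3e_2e_1$ modulo $E^3$. But the sum of these two elements is symmetric, and so lies in $E$. Hence $E^4=E^3$, and $E^3$ is an algebra.

If $(\dim F)^{2\cdot4^r}<\dim V$, then by (1) the symmetric parts of $F^{4^i}$ and $F^{4^{i+1}}$ agree for some $i<r$. The algebra generated is then $F^{3\cdot4^i}$. Otherwise $\dim\End(V)\le(\dim F)^{4^{r+1}}$.
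\end{proof}

For a finite simple group $S$, let $\mathcal C(S)$ be the set of $3$-cycles if $S$ is alternating of unbounded degree, the set of long root elements if $S$ is classical of unbounded rank, and $S$ itself otherwise. This set generates $S$ and is preserved by inversion and by automorphisms. Its size is at most $P(S)^C$. For a classical group of dimension $n$, its size is at most $q^{Cn}$.

\subsection{Primitive linear groups}
We call $(G,V)$ \emph{primitive} if $V$ is not a sum of two or more blocks. In particular, $V$ is then irreducible.

\begin{proposition}\label{prop:linear}
Let $(G,V)$ be primitive and stable. Then $\chi_V$ has exponential moments. If $(G,V)$ is not geometric, then $\chi_V$ has polynomial moments, and $(G,V)$ is factorial or nested.
\end{proposition}
\begin{proof}
\emph{Step 1: tensor factors.} The primitive idempotents of an invariant commutative subalgebra define blocks. So such a subalgebra is $\R$ or $\C$. Let $\K$ be a maximal one. Every invariant subalgebra between $\K$ and $\End_\K(V)$ has center $\K$, and so is central simple. Taking centralizers repeatedly gives
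\[
\End_\K(V)=A_1\otimes_\K\dots\otimes_\K A_s,
\]
where each $A_i$ is minimal among the invariant subalgebras that properly contain $\K$. Order them by increasing dimension.

We claim that $s\le10r$, where $r=\rho_4$. Suppose that $s\ge2r$. Any product $A_iA_j$ with $i\ne j$ contains a symmetric element outside $\K$: if neither factor does, multiply two antisymmetric elements. So the symmetric parts of the algebras $A_1\cdots A_{2i}$, $0\le i\le r$, increase strictly. Put $x=\dim_\K(A_1\cdots A_{2r})\ge16$. Lemma~\ref{lem:growth}(1) gives $\dim V\le4x^2$, whereas $(\dim V)^2\ge x^{s/2r}$. This proves the claim.

\emph{Step 2: the structure of a factor.} Let $A=A_i$ have unbounded dimension. The $\K$-linear elements of $G$ form a subgroup of index at most two, whose commutant has dimension at most $8$. So this subgroup acts nontrivially on $A$. Let $N$ be a minimal nontrivial closed subgroup of its image that is normalized by $G$. By the Skolem--Noether theorem, the elements of $N$ lift to orthogonal elements of $A$, uniquely up to scalars. By the minimality of $A$, the lifts span $A$.

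The group $N$ is either elementary abelian, or a product $S_1\times\dots\times S_k$ of nonabelian simple groups, finite or connected, that $G$ permutes transitively. In the first case we call $A$ a \emph{Heisenberg factor}.

In the second case, let $X_i$ be the commutator subgroup of the lift of $S_i$. The $X_i$ are perfect, so they commute with each other. Their $\K$-spans $B_i$ are central simple of a common dimension $u^2$, and $A=\bigotimes_iB_i$. Here $u$ is the dimension of a complex irreducible constituent $U_i$ of $X_i$ on $V$. Lemma~\ref{lem:growth}(2) with $F=\sum B_i$ gives $u^{2k}\le(2ku^2)^C$. So $k$ is bounded and $u\to\infty$. Now apply the same lemma to the $\K$-span of $1$ and the lifts of the sets $\mathcal C(S_i)$, or of $1$ and the Lie algebras of the $X_i$. This gives
\begin{equation}\label{eq:u}
u\le|\mathcal C(S_i)|^C\qquad\text{or}\qquad u\le(\dim S_i)^C.
\end{equation}
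We call the $B_i$ \emph{simple factors}.

Pass to a subgroup of bounded index that is $\K$-linear and normalizes every factor. Its image on a simple factor still contains $S_i$. On this subgroup, $\chi_V^2$ is at most a constant times the product of the absolute values of the $\K$-traces on the Heisenberg and simple factors. So it suffices to bound moments one factor at a time.

\emph{Step 3: Heisenberg factors.} Write $N=\F_p^a$, with lifts $T_v$. A lift with $v\ne0$ is not central, so it is conjugate to a different scalar multiple of itself and has trace zero. Hence the $T_v$ form an orthogonal $\K$-basis of $A$.

For $\xi=\{\pm v\}$ with $v\ne0$, let $Z_\xi$ be the space of symmetric elements of $\K T_v+\K T_v^{-1}$. Let $\Xi=\{\xi:Z_\xi\ne0\}$. If $\K=\C$, then $\Xi$ contains every pair. If $\K=\R$, then $p=2$ and $T_v^2=(-1)^{Q(v)}$ for a nondegenerate quadratic form $Q$, and $\Xi$ consists of the nonzero zeros of $Q$. Recall that a quadratic form over $\F_2$ vanishes on at least a quarter of any subspace.

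The spaces $Z_\xi$ are mutually orthogonal and have dimension at most two. For $\xi\in\Xi$ and a suitable choice of lift, $T_v+T_v^{-1}$ has operator norm at most $2$ and Frobenius norm at least $(\dim V)^{1/2}$. So Lemma~\ref{lem:orth} applies with $\delta=2(\dim V)^{-1/2}$. Thus $G$ has at most $\rho_{Cj}$ orbits on $j$-subsets of $\Xi$. By Fact~\ref{f:CH}, the permutation character $\pi$ of $\Xi$ has exponential moments. The trace of $g$ on $A$ is bounded in absolute value by the number of vectors it fixes in $N$, which is at most $4(1+2\pi(g))$. So $A$ has exponential moments.

If $a$ were bounded, then $|\mathrm{GL}(N)|\le|N|^a$ would give unboundedly many orbits on $(a+1)$-subsets. So $a\to\infty$, and $\Xi$ contains all nonzero pairs in some subspace of dimension $\lfloor j/2\rfloor$. Counting $j$-sets of these pairs modulo the general linear group of that subspace gives at least $p^{j^2/4-O(j\log j)}$ orbits. So $(G,V)$ is geometric.

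\emph{Step 4: simple factors.} The character of $S_i$ on $B_i$ is $\psi=|\chi_{U_i}|^2$. By Lemma~\ref{lem:moments}, it suffices to bound its moments.

If $S_i$ is alternating or connected, then \eqref{eq:u} and Fact~\ref{f:low} show that $U_i$ has bounded level or boundedly many boxes. The natural modules of these groups have polynomial moments, because their tensor invariants are spanned by set partitions or by matchings. So $\psi$ has polynomial moments.

Otherwise $S_i$ is finite of Lie type. By Proposition~\ref{prop:lie}, $(G,V)$ is geometric and $S_i$ is classical over a bounded field. By Witt's lemma, the character $\tau$ of Fact~\ref{f:low}(3) has exponential moments. By that fact and \eqref{eq:u}, the character $\psi$ has boundedly many distinct constituents $\chi$, each with exponential moments. Since $\|\psi\|_1=1$, their multiplicities satisfy
\[
\langle\psi,\chi\rangle\le\|\psi\|_{4/3}\|\chi\|_4\le C\|\psi\|_2^{1/2}.
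\]
Hence $\|\psi\|_2\le C\|\psi\|_2^{1/2}$, and the multiplicities are bounded. So $\psi$ has exponential moments. This proves all the assertions about moments.

\emph{Step 5: the remaining actions.} Suppose that $(G,V)$ is not geometric. Then every factor of unbounded dimension is simple, with $X_i$ alternating or compact classical. Let $X$ be the product of all these $X_i$. Then $\End_X(V)$ has bounded dimension. After passing to a subgroup of bounded index, $G$ induces inner automorphisms on $X$. Define the \emph{weight} of a factor to be its number of boxes if it is classical, and twice its level if it is alternating.

Suppose that the total weight is at least $3$, and put $j=\lfloor m^{0.4}\rfloor$. Let $H\le X$ be the subgroup fixing $j$ coordinate vectors in each classical factor and $j^2$ points in each alternating factor. By the branching rules, a factor of weight $w$ has a fixed space of dimension at least $cj^w$. So $Y=V^H$ has dimension at least $cj^3$.

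The functions $h\mapsto\langle hy,y'\rangle$ are constant on double cosets of $H$. An alternating factor has at most $(j^2+1)^{j^2}$ double cosets. For a classical factor, the $H$-fixed tensors are spanned by products of invariant $2$-tensors and vectors in the first $j$ coordinates \cite{We}. So on such a factor these functions are polynomials of bounded degree in the $j\times j$ corner of $h$. Hence $b_m\le e^{Cj^2\log m}$. Lemma~\ref{lem:compress} gives $\rho_{2m}\ge m^{m/10}$ for large $m$, so $(G,V)$ is factorial.

Suppose that the total weight is at most $2$. If there is an alternating factor, it is the only one and it has level one. Then $V=\R^{n-1}\otimes M$ with $\dim M$ bounded, and $G\le\fA_n\times O(M)$ projects onto $\fA_n$. Since $V\oplus M=\R^n\otimes M$, the depth is at most $1$.

Otherwise there are at most two factors, and they are classical. The simple factors of unbounded dimension in the identity component of $G$ lie in $X$, and their product projects onto each $S_i$. So this product is $X$ or a diagonal subgroup of $X$. In either case the depth is $0$.
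\end{proof}

\subsection{Primitive permutation groups}

\begin{proposition}\label{prop:perm}
Let $G$ be primitive on a set $\Omega$ of size $n\to\infty$, and let $(G,\R^\Omega)$ be stable. Then the permutation character has exponential moments. If $(G,\R^\Omega)$ is not geometric, then the character has polynomial moments, and either $(G,\R^\Omega)$ is factorial or $G\ge\fA_n$.
\end{proposition}
\begin{proof}
There are at most $m!\,\rho_m$ orbits on $m$-tuples, so the first claim is Fact~\ref{f:CH}. If $G\le\mathrm{AGL}_a(p)$, then the count at the end of Step 3, with affine maps in place of linear ones, shows that the action is geometric.

Otherwise let $N=S^k$ be a nonabelian minimal normal subgroup. It is transitive, so $n$ is at most the dimension of its span in $\End(\R^\Omega)$. Apply Lemma~\ref{lem:growth}(2) to the span of $1$ and the sets $\mathcal C(S)$ in the $k$ factors, on each of the boundedly many irreducible summands of $\R^\Omega$. This gives $n\le(kP(S))^C$. Since $n\ge P(S)^{k/2}$, the number $k$ is bounded and $|S|\to\infty$. If $S$ is of Lie type, apply Proposition~\ref{prop:lie} to the normalizer of one factor. The action is then geometric.

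So let $S=\fA_a$. Then $n\le a^C$ and $|G|\ge a!/2>n^{1+\log_2n}$. By Fact~\ref{f:prim}, $G$ acts on $k$-tuples of $l$-sets, and $k$ and $l$ are bounded. There are at most $(lm)^{klm}$ orbits on $m$-tuples, so the moments are polynomial. If $kl=1$, then $G\ge\fA_n$. If $kl>1$, then at least $cj^2$ elements of $\Omega$ use only the first $j$ points of each factor. Their $m$-subsets give at least $(cj^2/m)^m/(k!\,j!^k)$ orbits. Taking $j=\lfloor m^{0.9}\rfloor$ shows that the action is factorial.
\end{proof}

\section{Proofs of the main results}\label{sec:main}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:structure}}
The module $V$ has at most $\rho_2$ irreducible summands. Decompose each of them into as many blocks as possible. One block $W$ is then primitive for its stabilizer $H$. Choose a maximal chain of subgroups
\[
G=H_0>H_1>\dots>H_t=H.
\]
It defines successively finer systems of blocks. The quartics $\sum_b|x_b|^4$ of these systems are linearly independent, so $t$ is bounded.

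Call the primitive permutation modules $(H_i,\R^{H_i/H_{i+1}})$ and the primitive modules $(H,W)$ the \emph{pieces} of $V$. There are boundedly many. By Lemma~\ref{lem:transfer} each piece is stable, and $V$ is factorial or geometric whenever some piece is. Pieces of bounded dimension have polynomial moments. By Propositions~\ref{prop:linear} and~\ref{prop:perm} and Lemma~\ref{lem:moments}, $\chi_V$ has exponential moments.

If some piece is geometric, then $\log r(m)\asymp m^2$.

Otherwise every piece has polynomial moments, and hence so does $V$. If $V$ is factorial, then $\log r(m)\asymp m\log m$.

In the remaining case no piece is factorial. Then each $(H,W)$ is nested, and each permutation piece has bounded degree or contains the alternating group. Going up each chain and then summing, we see that $(G,V)$ is nested. Proposition~\ref{prop:nested} gives one of the remaining functions in \eqref{eq:list}.

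This proves that the list is complete. It also proves Theorem~\ref{thm:structure}: being nested requires only that finitely many parameters be bounded or tend to infinity, and this passes from the ultrafilter to a subsequence.

It remains to verify the table. Its first row is clear. The stable invariants of $G\wr\fS_d$ on $V^d$ form a polynomial algebra, with one generator for each element of a homogeneous basis of the $G$-invariants of positive degree. So Lemma~\ref{lem:euler} gives the second and third rows. The fourth row is the last case of Lemma~\ref{lem:zero}. The fifth is the case $k=1$, $l=2$ in the proof of Proposition~\ref{prop:perm}. For the sixth and $d\ge m$, the orbits on $m$-tuples of vectors correspond to the subspaces of $\F_2^m$, of which there are $2^{m^2/4+O(m)}$. Passing from tuples to multisets changes the count by a factor of at most $m!$. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}
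Fix $m$ and take $d$ large. Let $\phi_1,\dots,\phi_r$, with $r=r(m)$, be an orthonormal basis of $\R[V_d]_m^{G_d}$, and put $\kappa=\sum\phi_l^2$.

Sample the inputs from the density $\kappa/r$ relative to the Gaussian measure. Estimate $\langle f,\phi_l\rangle$ by the empirical mean of $y\phi_l(x)r/\kappa(x)$. These estimates are unbiased, and their variances sum to at most $r(\|f\|_2^2+1)/n\le2r/n$. The Hermite components of $f$ are invariant, so the squared truncation error is at most $(1+m)^{-s}$. Hence $n(\varepsilon)\le\lceil4r(m)/\varepsilon\rceil$ whenever $(1+m)^{-s}\le\varepsilon/2$.

Conversely, draw $f$ uniformly from the sphere of radius $(1+m)^{-s/2}$ in the span of the $\phi_l$. Every such $f$ belongs to the class. Given the inputs, the polynomials that vanish at all of them form a subspace of dimension at least $r-n$. Reflecting the component of $f$ in this subspace changes neither the prior nor the data. So the Bayes risk is at least $(1+m)^{-s}(1-n/r)$. Hence $n(\varepsilon)\ge r(m)/2$ whenever $(1+m)^{-s}>2\varepsilon$.

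Now apply Theorem~\ref{thm:main}, and note that $\log(1/\varepsilon)=O(\gamma(\varepsilon^{-1/s}))$. \qed

\section{Conclusion}
When the rank of invariant kernels stabilizes in every degree, its logarithm grows as it does for one of six families of data. Below the rate of graphs, the symmetry itself is assembled from sets and matrices, after passing to a subsequence. Our results concern the limit of large dimension at each fixed degree, and they determine $\log r(m)$ only up to constant factors. We do not know whether $\log r(m)/\gamma(m)$ always converges, nor which limits can occur.

\appendix
\section{Proof of Lemma~\ref{lem:euler}}\label{app}

Suppose that $f(j)\asymp j^k$. Then the $i$th generator has degree $d_i\asymp i^{1/k}$. Every product of distinct generators among the first $c\gamma_{0,k}(m)$ has degree at most $m$, which gives the lower bound. For any $\lambda>0$,
\[
\log\cE_m(f)\le\lambda m-\sum_i\log(1-e^{-\lambda d_i})\le\lambda m+C\lambda^{-k}.
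\]
Taking $\lambda=m^{-1/(k+1)}$ gives the upper bound.

Suppose that $\log f\asymp\gamma=\gamma_{t,k}$. Choose $J_-$ and $J_+$ with $f(J_-)\le\sqrt m$, $f(J_+)\ge m^2$ and $\gamma(J_\pm)\asymp\log m$. A direct computation gives
\[
m\,\gamma(J_\pm)/J_\pm\asymp\gamma_{t+1,k}(m).
\]
Products of $\lfloor m/J_+\rfloor$ distinct generators of degree at most $J_+$ give $\cE_m(f)\ge m^{\lfloor m/J_+\rfloor}$, which is the lower bound.

For the upper bound, the generators of degree at most $J_-$ contribute a factor of at most $(m+1)^{\sqrt m}$. The degrees of the other generators in a monomial form one of $e^{O(\sqrt m)}$ partitions. Since $\gamma(j)/j$ decreases, each partition accounts for at most $\exp(Cm\gamma(J_-)/J_-)$ monomials.

Finally, suppose that $\log f(j)\asymp j$. The same count by partitions gives $f(m)\le\cE_m(f)\le e^{O(\sqrt m)}C^m$. \qed

\end{document}
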